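\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Cor}{\mathcal{C}}
\newcommand{\err}{\mathcal{E}}

\title{From in-context prediction to specialisation:\\ the whole learning curve of the random topic model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner trained on a finite mixture of tasks can infer each task from its prompt, or specialise to the tasks of its corpus.
For a random topic model with $D$ topics, $K$ words and $N$ documents of length $T$, Cagnetta and Christensen derived the Bayes-optimal excess loss $D(K-1)/(2NT)$.
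Their law assumes identifiability and regularity, and sends $N$ to infinity with everything else fixed, so it does not describe the passage between the two strategies.
We determine the whole learning curve.
One explicit formula gives the cumulative excess loss with error $O(\sqrt{\log T/T})$ per token, uniformly in $D$, $K$ and $N$, and without assumptions.
It yields the scaling function of the crossover and a range of corpus sizes in which the optimal learner is the in-context add-one rule.
When $T\ll K$ and $\log D$ is proportional to $T$, this range ends in a first-order phase transition, which we locate exactly.
We also find the sharp task-diversity threshold for the $DK/NT$ law in growing models, and remove its assumptions in fixed ones.
\end{abstract}

\begin{table}[h!]
\centering
\begin{tabular}{lll}
\hline
Regime & Excess loss per token & Theorem\\
\hline
any $D,K,N$, large $T$ & $T^{-1}\,\E[F(n_N+1)-F(n_N)]$ & \ref{thm:main}\\
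$\log D\ll T\ll K$ & $g(x)$ & \ref{thm:scaling}\\
$T\ll K$, $\log D=\delta T$, $x<x_c(\delta)$ & $h-\delta$ (in-context phase) & \ref{thm:scaling}\\
$T\ll K$, $\log D=\delta T$, $x>x_c(\delta)$ & $g(x)$ (specialised phase) & \ref{thm:scaling}\\
$T=O(K)$, $\log D<J(T)$, $1\ll x\le e^{o(T)}$ & $1/(2x)$ & \ref{thm:tail}\\
any fixed $D,K,T$, and $N\to\infty$ & $d/(2NT)$ & \ref{thm:fixed}\\
\hline
\end{tabular}
\caption{\textbf{The Bayes-optimal learning curve.} Here $x=NT/(DK)$ and $0<\delta<h\simeq0.4228$. The theorems give the remaining notation, the precise limits and the errors.}
\end{table}

\section{Introduction}

Sequence models trained on mixtures of tasks show two behaviours.
With few tasks they use the prompt to recognise one of them.
With many they estimate the task from the prompt, as if it were new \citep{raventos2023,wurgaft2025}.
The amount of training data also matters, since a task cannot be recognised before it has been learned.

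\citet{cagnetta2026} study this dependence in a random topic model.
Their central result is the \emph{$DK/NT$ law}: the Bayes-optimal learner exceeds the loss of the specialised predictor by
\begin{equation}\label{eq:source}
\varepsilon(N)=\frac{D(K-1)}{2NT}+o(N^{-1})
\end{equation}
per token, for fixed $D,K,T$ and under identifiability and regularity assumptions.
The dependence of the remainder on $D,K,T$ is not controlled.
Hence \eqref{eq:source} says nothing at a finite value of $x=NT/(DK)$, where their experiments show the crossover, and it does not say how large $x$ must be for the law to apply.
The difficulty is that the documents are unlabelled: the learner needs the topics to group the documents, and needs the groups to estimate the topics.

\paragraph{Our Contribution}
We solve this joint problem at every corpus size.
\begin{itemize}
\item \textbf{A non-asymptotic formula.} The cumulative excess loss is a binomial average of an explicit function of one topic, up to an error per token that vanishes with $T$ uniformly in $D,K,N$ (Section~\ref{sec:curve}).
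\item \textbf{An in-context phase and a first-order transition.} Below an explicit number of documents per topic, no learner improves appreciably on the add-one rule. We compute the limiting learning curve, including the position and size of its jump (Section~\ref{sec:icl}).
\item \textbf{The range of the $DK/NT$ law.} In growing models with $T=O(K)$ and $1\ll x\le e^{o(T)}$, the law holds if $\log D$ is below the information that a document carries about its topic, and fails above it. In fixed models we prove a version without assumptions, which contains \eqref{eq:source} (Section~\ref{sec:law}).
\end{itemize}

\subsection{Related work}

\paragraph{Learning theories for task mixtures.}
The data model is the ``Balls \& Urns'' setting of \citet{wurgaft2025}.
From \citet{cagnetta2026} we take the information-theoretic form of the learning curve and the use of its monotonicity to pass from sums to increments.
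They also analyse a learner that is given the labels, and compare it with the Bayesian learner at a fixed topic matrix.
Their in-context phase comes from fitting a count-linear family, whereas ours is a property of the unrestricted optimal learner.
\citet{jeon2024} prove information-theoretic upper bounds for learning with latent tasks, and \citet{lu2025} compute exact curves for linear attention on regression.

\paragraph{Bayesian asymptotics.}
Equation~\eqref{eq:source} rests on the fixed-dimensional expansion of \citet{clarke1994}.
Related expansions cover exponential families of slowly growing dimension \citep{clarke2010} and fixed singular multinomial mixtures \citep{watanabe2022}.
These results need many more observations than parameters.

\paragraph{Clustering and matching thresholds.}
For Gaussian mixtures with many clusters, \citet{lesieur2016} predicted a first-order transition, and \citet{banks2018} bounded the threshold by moment methods.
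The balance between likelihood and label entropy in our formula is the one in their first-moment bound.
Closest in technique are \citet{wang2026}, whose main theorems give sharp thresholds for matching a fixed number of shuffled views.
They test a candidate group against the product law of its true subgroups.
The same likelihood ratio enters our Lemma~\ref{lem:replica}, and our critical group size has the form of their threshold.
We compute the mutual information on both sides of the threshold, for groups of arbitrary size.
Comparing the truth with a posterior sample is a standard device; see for instance \citet{mossel2025}.

\section{Data model and Bayesian learner}\label{sec:model}

\paragraph{Random topic model.}
The topics $\mathbf p_1,\dots,\mathbf p_D$, which form the matrix $P$, are independent uniform points of the simplex of distributions on $K\ge2$ words.
Document $Y_i$ has a uniform hidden label $Z_i\in\{1,\dots,D\}$ and consists of $T$ independent tokens from $\mathbf p_{Z_i}$.
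Given $P$, the documents are independent with law $Q_P=D^{-1}\sum_z\mathbf p_z^{\otimes T}$.
The corpus is $\Cor_N=(Y_1,\dots,Y_N)$, and its labels are $Z^N$.
A given topic has $n_N\sim\mathrm{Bin}(N,1/D)$ documents.
Expectations include the draw of $P$, logarithms are natural, and $[v]_+=\max\{v,0\}$.

\paragraph{Predictors and learning curve.}
Consider the next token of a new document after $t$ tokens with word counts $C_a$.
Its conditional law given this context and $P$ is the \emph{specialised predictor} $\mathbf q_t$.
Its law given the context alone is the \emph{in-context predictor} $r_t(a)=(C_a+1)/(t+K)$.
Its law given the context and $\Cor_N$ is the \emph{Bayesian learner} $\hat{\mathbf q}_t$, which minimises the expected log loss among all predictors built from these data.
The learning curve is the excess loss of $\hat{\mathbf q}$ over $\mathbf q$, averaged over $t=0,\dots,T-1$.
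With $I_N:=I(P;\Cor_N)$, the chain rule gives
\begin{equation}\label{eq:curve}
\varepsilon(N)=\frac{H(Y_{N+1}\mid\Cor_N)-H(Y_{N+1}\mid P)}{T}=\frac{I_{N+1}-I_N}{T}.
\end{equation}
Conditioning reduces entropy, so $\varepsilon$ is non-increasing and $I_N$ is concave.

\paragraph{Information about one topic.}
Let $J(M):=I(\mathbf p;X_{1:M})$ for $M$ tokens from a single uniform topic.
This function is increasing and concave, with $J(0)=0$.
Let $\psi$ be the digamma function and $\omega(j):=j\,(\psi(j+1)-\log j)$.
Then (Appendix~\ref{app:single})
\begin{equation}\label{eq:gK}
g_K(M):=J(M+1)-J(M)=\frac{K\,\E\,\omega(C_1+1)-\omega(M+K)}{M+K},
\end{equation}
where $(C_1,\dots,C_K)$ is uniform among vectors of non-negative integers with sum $M$.

\section{Learning-curve theory at every corpus size}\label{sec:curve}

\paragraph{Two descriptions of a topic's documents.}
Let $\bar H$ be the mean entropy of a topic.
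Describing $n$ documents separately costs $nT\bar H+nJ(T)$ nats.
If they share a topic, describing them together costs $nT\bar H+J(nT)$, plus $\log D$ for each document after the first to indicate its group.
Someone who knows $P$ pays about $nT\bar H+n\min\{\log D,J(T)\}$.
The cheaper of the first two costs exceeds the third by
\begin{equation}\label{eq:F}
F(n):=\Big[\min\big\{\,n\,(J(T)-\log D),\ J(nT)-\log D\,\big\}\Big]_+ .
\end{equation}
Our main result is that this choice, made topic by topic, is essentially optimal.
Define
\[
\varepsilon_\star(N):=\frac1T\,\E\big[F(n_N+1)-F(n_N)\big],
\qquad
\err:=\sqrt{\min\{K,T\}\log(2T)}+\log(2T).
\]

\begin{theorem}[The whole learning curve]\label{thm:main}
There is a universal constant $c_0$ such that, for all $D,T\ge1$, $K\ge2$ and $N\ge0$,
\begin{equation}\label{eq:main}
\big|\,I(P;\Cor_N)-D\,\E F(n_N)\,\big|\le c_0N\err .
\end{equation}
Moreover, for every $\eta\in(0,1]$,
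\begin{equation}\label{eq:pointwise}
\varepsilon_\star\big(N+\lfloor\eta N\rfloor\big)-\frac{4c_0\err}{\eta T}
\ \le\ \varepsilon(N)\ \le\
\varepsilon_\star\big(N-\lfloor\eta N\rfloor\big)+\frac{4c_0\err}{\eta T}.
\end{equation}
\end{theorem}

\paragraph{Size of the error.}
We have $\err/T=O(\sqrt{\log(2T)/T})$ whatever $D$, $K$ and $N$ are.
Also $\err/J(T)\to0$ whenever $K,T\to\infty$, at any relative speed.
As a bound that depends only on $T$, the error per document in \eqref{eq:main} is optimal up to the factor $\sqrt{\log T}$ (Appendix~\ref{app:bayes}).
The horizontal shift in \eqref{eq:pointwise} allows for the jump found in the next section.

\paragraph{Idea of the proof.}
The descriptions above bound the entropy of the corpus from above.
The main task is to show that partial or approximate groupings do no better.
We draw a second labelling from the posterior and encode its groups one at a time, given the true labels.
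This reduces the problem to the best partition of the documents of a \emph{single} topic.
Large cells of that partition are controlled by concentration, and small cells by counting repeated words.

\section{When is the in-context predictor optimal?}\label{sec:icl}

\paragraph{A critical number of documents per topic.}
Grouping is useless up to the size
\[
n_c:=\sup\big\{n\ge1:\ nJ(T)-J(nT)\le(n-1)\log D\big\}\in[1,\infty].
\]
Let $\Delta(N)$ be the largest expected gain per token that a predictor trained on $\Cor_N$ can achieve over the add-one rule.

\begin{corollary}[In-context phase]\label{cor:icl}
For all $D,K,T,N$ and $\eta\in(0,1]$,
\[
\Delta(N)=\frac1T\sum_{t<T}\E\,\KL(\hat{\mathbf q}_t\Vert\mathbf r_t)
\le\frac12\,\Prob\big(n_{N+\lfloor\eta N\rfloor}\ge n_c\big)+\frac{5c_0\err}{\eta T}.
\]
\end{corollary}

Thus, while few topics have $n_c$ documents, the optimal learner behaves in context even on documents from its training topics.

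\paragraph{The scaling function.}
Let $h:=\omega(1)=1-\gamma_{\mathrm E}$, with $\gamma_{\mathrm E}$ Euler's constant, and set
\begin{equation}\label{eq:g}
g(x):=\frac1{(1+x)^2}\sum_{j\ge1}\omega(j)\Big(\frac{x}{1+x}\Big)^{j-1},
\qquad \Phi(x):=\int_0^xg(y)\,dy.
\end{equation}
The function $g$ decreases strictly from $g(0)=h$, and $g(x)\sim1/(2x)$ at infinity.
So for $0<\delta<h$ there is a unique $x_c=x_c(\delta)>0$ with
\begin{equation}\label{eq:xc}
\Phi(x_c)=(h-\delta)\,x_c .
\end{equation}

\begin{theorem}[Scaling limit]\label{thm:scaling}
Let $D,K,T\to\infty$ with
\[
T/K\to\kappa\in[0,\infty),\qquad(\log D)/T\to\delta\in[0,\infty),\qquad NT/(DK)\to x\in(0,\infty).
\]
\begin{enumerate}
\item[(a)] Let $\kappa=0$. If $\delta=0$ then $\varepsilon(N)\to g(x)$, and if $\delta\ge h$ then $\varepsilon(N)\to0$. If $0<\delta<h$, then
\[
\big(\varepsilon(N),\,\Delta(N)\big)\ \longrightarrow\
\begin{cases}
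\big(h-\delta,\ 0\big),&x<x_c,\\[2pt]
\big(g(x),\ h-\delta-g(x)\big),&x>x_c,
\end{cases}
\]
and the jump $h-\delta-g(x_c)$ is strictly positive.
\item[(b)] Let $\kappa>0$. Then $\varepsilon(N)\to\kappa^{-1}\,\E[f(n+1)-f(n)]$, where $n$ is Poisson with mean $x/\kappa$ and
\[
f(n):=\big[\min\{n(\Phi(\kappa)-\kappa\delta),\ \Phi(n\kappa)-\kappa\delta\}\big]_+ .
\]
\end{enumerate}
\end{theorem}

\paragraph{Crossover or transition.}
For $\log D\ll T\ll K$ the curves collapse onto the single function $g$, and specialisation starts at arbitrarily small $x$.
In general the limit depends on $\kappa$ and $\delta$ as well.
For $\kappa=0$ and $0<\delta<h$ the loss stays at its in-context value until $x_c$, and then drops discontinuously.
The threshold satisfies
\begin{equation}\label{eq:xc-asym}
x_c\sim\frac{2\delta}{2\log2-1}\quad(\delta\downarrow0),
\qquad
x_c\sim\frac{1}{2(h-\delta)}\log\frac1{h-\delta}\quad(\delta\uparrow h).
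\end{equation}
So the number of tokens per parameter needed to specialise can take any positive value.
For $\kappa>0$ the fluctuations in the number of documents per topic smooth out the jump.

\section{When does the $DK/NT$ law hold?}\label{sec:law}

\paragraph{Growing models.}
A large value of $x$ is not enough.
Just below the transition, the true excess loss is $2\Phi(x_c)$ times the value $1/(2x)$ given by \eqref{eq:source}, and both $x_c$ and this factor diverge as $\delta\uparrow h$.
The following theorem gives the sharp condition on task diversity.

\begin{theorem}[Diversity threshold for the law]\label{thm:tail}
Let $K,T\to\infty$ with $T=O(K)$. Let $D$ and $N$ vary so that $x=NT/(DK)\to\infty$ and $\log x=o(T)$. Then
\[
\frac{2NT}{D(K-1)}\,\varepsilon(N)\ \longrightarrow\
\begin{cases}
1,&\text{if }\limsup\,(\log D)/J(T)<1,\\
0,&\text{if }\liminf\,(\log D)/J(T)>1.
\end{cases}
\]
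\end{theorem}

Here $J(T)$ is of order $T$, so the law survives for exponentially many topics.

\paragraph{Fixed models.}
The expansion of \citet{clarke1994} concerns priors supported in a compact set of regular parameters.
The uniform prior charges every neighbourhood of coinciding topics and of the boundary of the simplex.
The next result accounts for these regions, and also covers non-identifiable models.

\begin{theorem}[The law without assumptions]\label{thm:fixed}
Fix any $D,T\ge1$ and $K\ge2$, and let $d$ be the maximal rank of the differential of $P\mapsto Q_P$. Then
\[
\varepsilon(N)=\frac{d}{2NT}+o(N^{-1}).
\]
One has $d=D(K-1)$ whenever $T\ge3$, $DK\le\binom{K+T-1}{T}$, and $(K,T,D)$ is none of $(3,4,5)$, $(4,4,9)$, $(5,3,7)$, $(5,4,14)$.
\end{theorem}

The assumptions behind \eqref{eq:source} imply $d=D(K-1)$, so that law is a special case.
The rank criterion is a consequence of the theorem of \citet{alexander1995}.
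At $T=5$ it allows $D$ of order $K^4$, where the sufficient condition of \citet{cagnetta2026} allows $D\le K(K+1)/2$.

\section{Conclusions}

The optimal loss in the random topic model is governed by one comparison: the information shared by the documents of a topic against the cost of grouping them.
This comparison gives the in-context phase, the transition to specialisation and the $DK/NT$ tail.

Several questions remain open.
Our results concern the in-distribution loss of the Bayesian learner, averaged over topics and positions.
They do not describe its loss on unseen topics, nor whether an efficient algorithm or a transformer reaches the threshold $x_c$.
The constant $c_0$ is not optimised.
Finally, in growing models we have not controlled the relative error when $x$ is exponentially large in $T$.

\subsection*{AI use statement}
The results, proofs and text of this paper were produced by an AI system.

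\subsection*{Reproducibility statement}
All results are proved in the appendices, and none relies on numerical computation.
Beyond textbook facts, we use three published theorems, stated where they are applied: negative association (Appendix~\ref{app:single}), and the Clarke--Barron and Alexander--Hirschowitz theorems (Appendix~\ref{app:law}, for Theorem~\ref{thm:fixed} only).

\appendix

\section{Statistics of a single topic}\label{app:single}

This appendix computes the information in a sample from one uniform topic $\mathbf p$ and bounds its fluctuations.
From now on $\ell:=\log D$, $V:=\min\{K,T\}$ and $v^{\overline j}:=v(v+1)\cdots(v+j-1)$.
For a string $y$ of length $M$ with counts $C_a$, put
\begin{equation}\label{eq:m}
p(y):=\prod_ap_a^{C_a},\qquad
m(y):=\E\,p(y)=\frac{\prod_aC_a!}{K^{\overline M}},\qquad
\imath(y):=\log\frac{p(y)}{m(y)}.
\end{equation}
Then $\E\,\imath(X_{1:M})=J(M)$.
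By \eqref{eq:m} the count vector of $X_{1:M}$ is uniform, so
\begin{equation}\label{eq:count}
\Prob(C_1=j)=\binom{M-j+K-2}{K-2}\Big/\binom{M+K-1}{K-1}\le\frac{K-1}{M+K-1}\le\frac1{1+M/K}.
\end{equation}

\paragraph{Mean information.}
Given the sample, $\mathbf p$ is Dirichlet with parameters $\alpha_a=C_a+1$, whose sum is $\alpha=M+K$.
The conditional means of $p_a$ and of $p_a\log p_a$ are $\alpha_a/\alpha$ and $(\alpha_a/\alpha)(\psi(\alpha_a+1)-\psi(\alpha+1))$.
Substituting them in $g_K(M)=\E\,\KL(\mathbf p\Vert\mathbf r_M)$ gives \eqref{eq:gK}.
The standard digamma bounds read $\frac12-\frac1{12j}<\omega(j)<\frac12$.
Since $K\ge2$, they imply
\begin{equation}\label{eq:Jbounds}
\begin{gathered}
\frac{K}{6(M+K)}\le g_K(M)\le\frac{K}{2(M+K)},\\
\frac K6\log\Big(1+\frac MK\Big)\le J(M)\le\min\Big\{\frac M2,\ K\log\Big(1+\frac MK\Big)\Big\}.
\end{gathered}
\end{equation}
In particular $V=O(J(T))$.
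As $\log(2T)\le\log(2V)+\log(1+T/K)$, it follows that $\err/J(T)\to0$ when $V\to\infty$.

\paragraph{Large vocabulary.}
Let $K\to\infty$ and $M/K\to y\in[0,\infty)$.
By \eqref{eq:count}, $\Prob(C_1=j)\to y^j/(1+y)^{j+1}$.
Since $\omega$ is bounded, \eqref{eq:gK} and dominated convergence give
\begin{equation}\label{eq:limits}
g_K(M)\to g(y),\qquad J(M)/K\to\Phi(y).
\end{equation}
If $y=0$ and $M\ge1$, then $J(M)/M\to h$, because this ratio lies between $g_K(M)$ and $g_K(0)$.
If instead $M/K\to\infty$, then $C_1\to\infty$ in probability by \eqref{eq:count}, and
\begin{equation}\label{eq:gtail}
g_K(M)\sim K/(2M).
\end{equation}
As a limit of non-increasing functions, $g$ is non-increasing.
It is analytic and non-constant, hence strictly decreasing.
From \eqref{eq:g}, $g(x)=h-(2\log2-1)x+O(x^2)$ at zero, while $g(x)\sim1/(2x)$ and $\Phi(x)\sim\frac12\log x$ at infinity.
Inserting these expansions in \eqref{eq:xc} gives \eqref{eq:xc-asym}.

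\paragraph{Fluctuations.}
The next bound holds for all sample and vocabulary sizes.

\begin{lemma}\label{lem:mgf}
There is a universal constant $c_1$ such that, for $|\lambda|\le\frac12$,
\[
\log\E\exp\big\{\lambda\,(\imath(X_{1:M})-J(M))\big\}\le c_1\lambda^2\min\{M,K\}.
\]
In particular, $\E|\imath(X_{1:T})-J(T)|\le\sqrt{2c_1V}$.
\end{lemma}

\begin{proof}
First condition on $X=X_{1:M}$, and put $s=1+\lambda\ge\frac12$.
Up to an affine function of $\lambda$, the function $\log\E[e^{\lambda\imath}\mid X]$ equals $\sum_a\log\Gamma(1+sC_a)-\log\Gamma(K+sM)$.
Since $\psi'(1+v)\le1/v\le\psi'(v)$, its second derivative is at most
\[
\frac Ms-\frac{M^2}{K+sM}=\frac{MK}{s(K+sM)}\le4\min\{M,K\}.
\]
Hence $\log\E[e^{\lambda\imath}\mid X]\le\lambda\,\E[\imath\mid X]+2\lambda^2\min\{M,K\}$.

Next, $\E[\imath\mid X]$ is a constant plus $\sum_a\varphi(C_a)$, where $\varphi(j):=j\psi(j+1)-j-\log j!$.
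The increments of $\varphi$ satisfy
\begin{equation}\label{eq:phi}
\varphi(j)-\varphi(j-1)=\psi(j)-\log j\in[-1/j,\,0].
\end{equation}
The Dirichlet compound multinomial law is negatively associated \citep{joagdev1983}.
In particular, $\E\prod_aG(C_a)\le\prod_a\E G(C_a)$ for every non-negative monotone function $G$.
We apply this to $G=e^{\lambda\varphi}$.
With $y=M/K$ and $U:=\varphi(C_1)-\varphi(\lfloor y\rfloor)$, it remains to show that $\log\E e^{\lambda(U-\E U)}=O(\lambda^2\min\{1,y\})$.

If $y<1$, then $U=0$ when $C_1=0$, and $|U|\le1+\log C_1$ otherwise, by \eqref{eq:phi}.
Since $\E C_1=y$, Markov's inequality gives $\Prob(|U|>t)\le ye^{1-t}$ for $t\ge0$.

If $y\ge1$, then \eqref{eq:phi} gives $|U|\le1+\big|\log\frac{C_1+1}{\lfloor y\rfloor+1}\big|$.
The ratio exceeds $e^{t-1}$ with probability at most $2e^{1-t}$, by Markov's inequality.
It is below $e^{1-t}$ with probability at most $e^{1-t}$, by \eqref{eq:count}.

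In both cases $\Prob(|U|>t)\le9\min\{1,y\}e^{-t}$.
Therefore
\[
\log\E e^{\lambda(U-\E U)}\le\E\big[e^{\lambda U}-1-\lambda U\big]\le\lambda^2\,\E\big[U^2e^{|U|/2}\big]=O(\lambda^2\min\{1,y\}).
\]
This proves the first claim.
Letting $\lambda\to0$ bounds the variance by $2c_1\min\{M,K\}$, which gives the second.
\end{proof}

\section{The Bayesian learner}\label{app:bayes}

This appendix proves Theorem~\ref{thm:main}.
All implied constants in it are universal.

\paragraph{Notation.}
For a set $A$ of document indices, let $Y_A$ be the concatenation of these documents, and let
\[
L(A):=\frac{m(Y_A)}{\prod_{i\in A}m(Y_i)},\qquad L(\emptyset):=1.
\]
If $A$ is a fixed set of $k$ documents with a common topic, then
\begin{equation}\label{eq:L}
\log L(A)=\sum_{i\in A}\imath(Y_i)-\imath(Y_A),\qquad
\E\log L(A)=\sigma(k):=kJ(T)-J(kT).
\end{equation}
Put $B(0):=0$ and $B(k):=[\sigma(k)-(k-1)\ell]_+$ for $k\ge1$.
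Since $\sigma$ is convex and $B(0)=B(1)=0$, the function $B$ is convex, non-decreasing and superadditive.
Moreover
\begin{equation}\label{eq:FB}
F(n)=n\,[J(T)-\ell]_+-B(n).
\end{equation}
For $\ell\le J(T)$ this is a rearrangement of \eqref{eq:F}.
For $\ell>J(T)$ both sides vanish, because $\sigma(n)\le(n-1)J(T)$ for $n\ge1$.

Let $R_N:=NH(Y_1)-H(\Cor_N)$.
The documents are independent given $P$, and $NH(Y_1)-H(\Cor_N\mid Z^N)=D\,\E\sigma(n_N)$ by \eqref{eq:L}.
Hence
\begin{equation}\label{eq:R}
I_N=NI_1-R_N,\qquad R_N=D\,\E\sigma(n_N)-N\ell+H(Z^N\mid\Cor_N).
\end{equation}
We shall compare $I_1$ with $[J(T)-\ell]_+$, and $R_N$ with $D\,\E B(n_N)$.

\paragraph{One document.}
We have $I_1\ge0$ and $I_1\ge I(P,Z_1;Y_1)-\ell=J(T)-\ell$.
For an upper bound we use the soft-covering argument \citep[see][]{hayashi2006}.
In $I_1=\E\log(Q_P(Y_1)/m(Y_1))$, apply Jensen's inequality to the topics other than $\mathbf p_{Z_1}$.
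With Lemma~\ref{lem:mgf}, this gives
\begin{equation}\label{eq:one}
[J(T)-\ell]_+\le I_1\le\E\log\big(1+e^{\imath(Y_1)-\ell}\big)\le[J(T)-\ell]_++\sqrt{2c_1V}+\log2 .
\end{equation}

\paragraph{A code for the corpus.}
Consider the partitions $\pi$ of $\{1,\dots,N\}$ with at most $D$ blocks of size at least two.
To specify one, mark each index as a singleton, as the first member of a larger block, or as a later member.
Then give one of at most $D$ blocks for each of the $N-|\pi|$ later members.
Thus $\sum_\pi D^{|\pi|-N}\le3^N$, and
\[
q(\Cor_N):=3^{-N}\sum_\pi\prod_{S\in\pi}D^{1-|S|}\,m(Y_S)
\]
has total mass at most one.
So $H(\Cor_N)\le-\E\log q(\Cor_N)$.
Keep a single term of the sum: the partition by true labels, with every block $S$ such that $B(|S|)=0$ split into singletons.
This partition depends only on the labels, so \eqref{eq:L} gives
\begin{equation}\label{eq:lower}
R_N\ge D\,\E B(n_N)-N\log3 .
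\end{equation}

\paragraph{Reduction to one topic.}
For $0\le k\le n$ define the penalty
\[
\chi_n(k):=\Big[(k-1)\ell-\log\binom nk\Big]_+ ,
\]
so that $\chi_n(0)=0$.
For $n$ documents from a single uniform topic, let
\[
W_n:=\max_{\mathcal A}\sum_{A\in\mathcal A}\big[\log L(A)-\chi_n(|A|)\big],\qquad W_0:=0,
\]
where $\mathcal A$ ranges over the partitions of $\{1,\dots,n\}$.

\begin{lemma}\label{lem:replica}
$R_N\le2N+D\sum_n\Prob(n_N=n)\,\E W_n$.
\end{lemma}

\begin{proof}
Write $Z=Z^N$ and $\Cor=\Cor_N$.
Draw $Z'$ from the law of $Z$ given $\Cor$, conditionally independently of $Z$.
Let $S_z$ and $S'_z$ be the sets of documents with label $z$ under $Z$ and $Z'$, and let $s_z=|S_z|$.
To each $S\subseteq\{1,\dots,N\}$ assign the positive weight
\[
w(S):=D^{-|S|}\,L(S)\prod_{z=1}^D\frac{\exp\chi_{s_z}(|S\cap S_z|)}{L(S\cap S_z)},
\]
which is a function of $(\Cor,Z)$.

Fix $S$.
Given $Z$, the string $Y_S$ has law $\prod_zm(Y_{S\cap S_z})$.
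Therefore the ratio
\[
\frac{L(S)}{\prod_zL(S\cap S_z)}=\frac{m(Y_S)}{\prod_zm(Y_{S\cap S_z})}
\]
has conditional mean one.
Since $e^{\chi_n(k)}\le1+D^{k-1}/\binom nk$ for $k\ge1$,
\[
\E\Big[\sum_Sw(S)\,\Big|\,Z\Big]
=\prod_z\sum_{k=0}^{s_z}\binom{s_z}kD^{-k}e^{\chi_{s_z}(k)}
\le\prod_z\Big[\Big(1+\frac1D\Big)^{s_z}+\frac{s_z}D\Big]\le e^{2N/D}.
\]
Apply Gibbs' inequality with the normalised weights, and then Jensen's inequality to the normalising constant.
For each label $y$ this gives
\[
H(S'_y\mid\Cor,Z)\le\frac{2N}D-\E\log w(S'_y).
\]
Now $H(Z\mid\Cor)=H(Z'\mid\Cor,Z)\le\sum_yH(S'_y\mid\Cor,Z)$, and $\sum_y|S'_y|=N$.
Also $(Z',\Cor)$ has the law of $(Z,\Cor)$, so $\E\sum_y\log L(S'_y)=D\,\E\sigma(n_N)$.
Summing over $y$,
\[
H(Z\mid\Cor)\le2N+N\ell-D\,\E\sigma(n_N)
+\E\sum_z\sum_y\big[\log L(S'_y\cap S_z)-\chi_{s_z}(|S'_y\cap S_z|)\big].
\]
For each $z$, the non-empty sets $S'_y\cap S_z$ partition $S_z$, and the empty ones contribute zero.
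So the inner sum is at most the maximum over partitions of $S_z$.
Given $Z$, that maximum has the law of $W_{s_z}$.
The claim follows from \eqref{eq:R}.
\end{proof}

\paragraph{The best partition of one topic.}
Choosing the partition after seeing the documents gains little.

\begin{lemma}\label{lem:partition}
Let $b:=3+nT^2/K$ and $u:=\log b$. Then $\E W_n\le B(n)+O\big(n(\sqrt{Vu}+u)\big)$.
\end{lemma}

\begin{proof}
We use the following union bound twice.
Suppose that $\E e^{\xi_A}\le1$ for each $A$ in a family of non-empty subsets of $\{1,\dots,n\}$.
Let $\xi_\star:=\max_A\big[\xi_A-\log\binom n{|A|}-|A|\big]_+$.
Then $\E e^{\xi_\star}\le1+\sum_{k\ge1}e^{-k}<2$.
As $\binom nk\le(en/k)^k$, we obtain
\begin{equation}\label{eq:union}
\E\xi_\star\le1,\qquad
\xi_A\le|A|\Big(\log\frac n{|A|}+2+\xi_\star\Big)\quad\text{for all $A$ in the family.}
\end{equation}
Write $k=|A|$.
Call $A$ \emph{large} if $k\ge n/b^2$, and \emph{small} otherwise.
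Note that $u>1$.

\emph{Large cells.}
Let $\lambda:=\min\{\frac12,\sqrt{u/V}\}$.
Since $\min\{kT,K\}\le kV$, Lemma~\ref{lem:mgf} allows us to apply \eqref{eq:union} to
\[
\xi_A=\lambda\,\big(J(kT)-\imath(Y_A)\big)-c_1\lambda^2kV .
\]
For a large cell $\log(n/k)\le2u$, and hence $\chi_n(k)\ge(k-1)\ell-k(2u+1)$.
By \eqref{eq:L}, all large cells satisfy
\[
\log L(A)-\chi_n(k)\le B(k)+\sum_{i\in A}|\imath(Y_i)-J(T)|
+k\Big(c_1\lambda V+\frac{2u+2+\xi_\star}\lambda+2u+1\Big).
\]
Sum this over the large cells of any partition.
The terms $B(k)$ add up to at most $B(n)$.
The other terms add up to at most a random variable that does not depend on the partition.
Its mean is $O(n(\sqrt{Vu}+u))$, by Lemma~\ref{lem:mgf} and \eqref{eq:union}.

\emph{Small cells.}
Here we discard the penalty.
Let $C_a(A)$ be the counts of $Y_A$.
Since $K^{\overline{kT}}\ge(K^{\overline T})^k$, equation \eqref{eq:m} gives $L(A)\le\prod_aC_a(A)!$.
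Using $\log j\le u+(j-1)/b$ for $j\ge2$, we get
\begin{equation}\label{eq:small}
\log L(A)\le u\,\rho(A)+\frac1b\sum_a\binom{C_a(A)}2,
\qquad\rho(A):=\sum_a[C_a(A)-1]_+ .
\end{equation}
Over disjoint cells, the binomial coefficients add up to at most the number of equal pairs among all $nT$ tokens.
This number has mean $\binom{nT}2\frac2{K+1}\le nb$.
So the second term of \eqref{eq:small} contributes at most $n$ in expectation.

The variable $\rho(A)$ counts the tokens of $Y_A$ that repeat an earlier token of $Y_A$.
By the add-one rule, after $t$ tokens the next one is a repeat with conditional probability at most $2t/K$.
Hence, for $\theta\ge0$,
\[
\E e^{\theta\rho(A)}\le\prod_{t<kT}\Big(1+\frac{2te^\theta}K\Big)
\le\exp\frac{e^\theta k^2T^2}K\le\exp\frac{e^\theta k^2b}n .
\]
Choose $\theta=\frac12\log(n/k)$.
For a small cell $\theta>u>1$, and the last exponent is $kb\sqrt{k/n}\le k$.
Apply \eqref{eq:union} to $\xi_A=\theta\rho(A)-k$, and call the resulting maximum $\xi'_\star$.
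Then $\theta\rho(A)\le k(2\theta+3+\xi'_\star)$, so $\rho(A)\le k(5+\xi'_\star)$ for all small cells.
The first term of \eqref{eq:small} therefore contributes at most $6un$ in expectation.
\end{proof}

\paragraph{Proof of \eqref{eq:main}.}
Suppose first that $1\le N\le DK$.
The quantity $\sqrt{Vu}+u$ of Lemma~\ref{lem:partition} is an increasing concave function $e(n)$ of $n$.
By size biasing and Jensen's inequality,
\[
D\,\E[n_N\,e(n_N)]=N\,\E\,e(1+n_{N-1})\le N\,e(1+K)=O(N\err),
\]
because $3+(1+K)T^2/K\le3+2T^2$.
Lemmas~\ref{lem:replica} and~\ref{lem:partition} now give
\begin{equation}\label{eq:upper}
R_N\le D\,\E B(n_N)+O(N\err).
\end{equation}
Substituting \eqref{eq:one}, \eqref{eq:lower} and \eqref{eq:upper} in \eqref{eq:R}, and using \eqref{eq:FB}, proves \eqref{eq:main}.

Suppose now that $N>DK$.
Both $I_N$ and $D\,\E F(n_N)$ lie between zero and
\[
I(P;\Cor_N,Z^N)=D\,\E J(n_NT)\le DK\log\Big(1+\frac{NT}{DK}\Big)\le N\log(1+T)\le N\err .
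\]
Here we used \eqref{eq:Jbounds}, Jensen's inequality, and the fact that $y^{-1}\log(1+yT)$ decreases in $y$.
The case $N=0$ is trivial. \qed

\paragraph{Proof of \eqref{eq:pointwise}.}
The increments of $D\,\E F(n_N)$ in $N$ are $T\varepsilon_\star(N)$.
They are non-increasing, since $F$ is concave by \eqref{eq:FB}.
With $j=\lfloor\eta N\rfloor$, the monotonicity of $\varepsilon$ gives
\[
\frac{I_{N+j+1}-I_N}{j+1}\le T\varepsilon(N)\le\frac{I_{N+1}-I_{N-j}}{j+1}.
\]
Replace each $I$ by its approximation from \eqref{eq:main}.
Each side changes by at most $2c_0\err(N+j+1)/(j+1)\le4c_0\err/\eta$.
The new left side is at least $T\varepsilon_\star(N+j)$, and the new right side is at most $T\varepsilon_\star(N-j)$. \qed

\paragraph{The order of the error.}
Take $N=1$ and $D=\lceil e^{hT}\rceil$, and let $K\to\infty$ at fixed $T$.
Then $J(T)\to hT$, so $D\,\E F(n_1)=F(1)\to0$.
The log-likelihood ratio $\log(Q_P(Y_1)/m(Y_1))$ is at least $\imath(Y_1)-\ell$, and its negative part has mean at most one.
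Thus $I_1\ge\E[\imath(Y_1)-\ell]_+-1$.
Representing the topic by normalised exponential variables shows that $\imath(Y_1)$ converges in law to a sum of $T$ independent logarithms of $\mathrm{Gamma}(2,1)$ variables, each of mean $h$.
By Fatou's lemma and the central limit theorem, $\liminf_KI_1$ is at least a constant times $\sqrt T$ for large $T$.

\section{The in-context phase and the scaling limit}\label{app:scaling}

This appendix deduces the results of Section~\ref{sec:icl} from Theorem~\ref{thm:main}.

\paragraph{Proof of Corollary~\ref{cor:icl}.}
The optimal predictor $\hat{\mathbf q}_t$ is the conditional law of the next token, so its gain over $\mathbf r_t$ is $\E\,\KL(\hat{\mathbf q}_t\Vert\mathbf r_t)$.
At $N=0$ it equals $\mathbf r_t$, so $\Delta(N)=\varepsilon(0)-\varepsilon(N)$.
Let $N'=N+\lfloor\eta N\rfloor$.
By \eqref{eq:main} at $N=1$, and by \eqref{eq:pointwise} and \eqref{eq:FB},
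\[
\Delta(N)\le\varepsilon_\star(0)-\varepsilon_\star(N')+\frac{5c_0\err}{\eta T}
=\frac{\E[B(n_{N'}+1)-B(n_{N'})]}T+\frac{5c_0\err}{\eta T}.
\]
The increment $B(n+1)-B(n)$ vanishes for $n<n_c$, and never exceeds $J(T)\le T/2$. \qed

\paragraph{Proof of Theorem~\ref{thm:scaling}.}
The error in \eqref{eq:main}, divided by $DK$, is $O(\err/T)\to0$.
Moreover $0\le F(n_N)/K\le n_NT/(2K)$, and the right side has bounded second moment.
So $I_N/(DK)$ converges to the mean of the limit in law of $F(n_N)/K$.

If $\kappa=0$, then $n_NT/K\to x$ in probability, $J(T)/T\to h$ and $\ell/K\to0$.
By \eqref{eq:F} and \eqref{eq:limits},
\[
\frac{I_N}{DK}\to\min\big\{x\,[h-\delta]_+,\ \Phi(x)\big\}.
\]
If $\kappa>0$, then $n_N$ converges in law to a Poisson variable $n$ of mean $x/\kappa$, and $F(k)/K\to f(k)$ for each $k$.
So $I_N/(DK)\to\E f(n)$.

Interpolate $I_N/(DK)$ linearly as a function of $NT/(DK)$.
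This function is concave, its slopes are $\varepsilon(N)$, and the mesh $T/(DK)$ tends to zero.
The slopes of convergent concave functions converge wherever the limit is differentiable.
Differentiating the two limits in $x$ gives the stated values of $\varepsilon(N)$.

In case (a), $\varepsilon(0)\to[h-\delta]_+$ by \eqref{eq:one}, which gives the limit of $\Delta(N)$.
Finally, $h-\delta=\Phi(x_c)/x_c>g(x_c)$ because $g$ is strictly decreasing. \qed

\section{The $DK/NT$ law}\label{app:law}

This appendix proves Theorems~\ref{thm:tail} and~\ref{thm:fixed}.
Both proofs end with the monotonicity argument of \citet{cagnetta2026}.
Suppose that $N\to\infty$ and that, for some $d>0$ which may vary along the sequence,
\begin{equation}\label{eq:window}
I_{\lfloor\theta N\rfloor}-I_N=\frac d2\,\big(\log\theta+o(1)\big)\qquad\text{for each fixed }\theta\in(\tfrac12,2).
\end{equation}
By concavity, $T\varepsilon(N)$ lies between the difference quotients for $\theta>1$ and for $\theta<1$.
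Letting $\theta\to1$ gives $2NT\varepsilon(N)/d\to1$.

\subsection{Growing models}

Under the hypotheses of Theorem~\ref{thm:tail}, both $V$ and $J(T)$ are of order $T$, by \eqref{eq:Jbounds}.
Constants may now depend on the sequence of parameters, and inequalities hold eventually along it.
As in the random-coding bound of \citet{gallager1965}, we use fractional moments, through $\log(1+v)\le v^\lambda/\lambda$ for $0<\lambda\le1$.

\paragraph{Above the threshold.}
Suppose that $\ell\ge(1+\eta)J(T)$ for a fixed $\eta>0$.
By \eqref{eq:one} and Lemma~\ref{lem:mgf}, with a small fixed $\lambda$,
\[
T\varepsilon(N)\le I_1\le\lambda^{-1}\exp\{-\lambda\eta J(T)+c_1\lambda^2V\}\le e^{-cT}.
\]
Since $\log x=o(T)$, we get $x\,\varepsilon(N)\to0$, which is the second case of the theorem.

From now on $\ell\le(1-\eta)J(T)$, so that $\ell=O(K)$.
By \eqref{eq:Jbounds}, we can fix a constant $c_2$ such that
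\begin{equation}\label{eq:k0}
J(kT)\le\eta kJ(T)\quad\text{and}\quad\frac{2K+4T}k\le\frac\eta2J(T)
\qquad\text{for all }k\ge k_0:=\lceil c_2K/T\rceil .
\end{equation}

\paragraph{Classifying one document.}
Let $\mathcal S$ consist of $k$ documents from one topic, and let $Y$ be a further document from it.
Write $m(\cdot\mid\mathcal S)$ for the conditional law of $Y$, and set
\[
\beta(k):=\E\log\Big(1+D\,\frac{m(Y)}{m(Y\mid\mathcal S)}\Big).
\]
We claim that
\begin{equation}\label{eq:beta}
\beta(k)\le\log(1+D)\ \text{ for all }k,\qquad\beta(k)\le e^{-cT}\ \text{ for all }k\ge k_0 .
\end{equation}
The first bound is Jensen's inequality.
For the second, let $\zeta:=\log(p(Y)/m(Y\mid\mathcal S))$.
Let $\alpha_a$ be the posterior Dirichlet parameters given $\mathcal S$, with sum $\alpha=kT+K$.
Summing over strings $y$ of length $T$, with counts $C_a(y)$,
\[
\E[e^\zeta\mid\mathcal S]=\sum_y\frac{\E[p(y)^2\mid\mathcal S]}{\E[p(y)\mid\mathcal S]}
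=\frac1{(\alpha+T)^{\overline T}}\sum_y\prod_a\big(\alpha_a+C_a(y)\big)^{\overline{C_a(y)}}.
\]
Appending a word $a$ that has already occurred $j$ times multiplies the product by
\[
\frac{(\alpha_a+2j)(\alpha_a+2j+1)}{\alpha_a+j}\le\alpha_a+4j+2 .
\]
After $t$ tokens, these bounds sum over $a$ to $\alpha+4t+2K$.
Therefore
\[
\E e^\zeta\le\Big(1+\frac{2K+4T}\alpha\Big)^T\le\exp\frac{2K+4T}k .
\]
Now $m(Y)/m(Y\mid\mathcal S)=e^{\zeta-\imath(Y)}$.
For $\lambda\le\frac14$, the Cauchy--Schwarz and Jensen inequalities, Lemma~\ref{lem:mgf} and \eqref{eq:k0} give
\[
\beta(k)\le\frac{e^{\lambda\ell}}\lambda\big(\E e^{-2\lambda\imath(Y)}\big)^{1/2}\big(\E e^\zeta\big)^\lambda
\le\frac1\lambda\exp\Big\{-\frac{\lambda\eta}2J(T)+2c_1\lambda^2V\Big\}.
\]
A small fixed $\lambda$ proves \eqref{eq:beta}.

Given $\Cor_{j+1}$ and $Z^j$, the probability that $Z_{j+1}=z$ is proportional to $m(Y_{j+1}\mid\mathcal S_z)$, where $\mathcal S_z$ collects the earlier documents with label $z$.
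Condition on all labels and on the documents of the true topic.
For each wrong label $z$, the weight $m(Y_{j+1}\mid\mathcal S_z)$ then has mean $m(Y_{j+1})$.
Jensen's inequality gives the first of the following bounds:
\begin{equation}\label{eq:decode}
H(Z_{j+1}\mid\Cor_{j+1},Z^j)\le\E\beta(n_j),\qquad
H(Z_1\mid Y_1,P)\le\E\log\big(1+De^{-\imath(Y_1)}\big)\le e^{-cT}.
\end{equation}
The second follows in the same way, with the weights $p_z(Y_1)$ and $\zeta=0$.

\paragraph{Entropy of the labels.}
Choose $N_1$ so that $x_1:=N_1T/(DK)\to\infty$ slowly enough that $x_1=o(x)$ and $x_1\err/T\to0$.
We show that
\begin{equation}\label{eq:labels}
H(Z^{N'}\mid\Cor_{N'})=D\ell+o(DK)\qquad\text{uniformly for }N_1\le N'\le2N .
\end{equation}
Since $k_0=O(K/T)$ and $\E n_{N_1}=x_1K/T$, Chebyshev's inequality gives
\begin{equation}\label{eq:rare}
k_0\,\Prob(n_{N_1}<k_0)=O(1/x_1).
\end{equation}
For $n\ge1$ we have $B(n)+n\ell-\sigma(n)=\max\{\ell,\ J(nT)-n(J(T)-\ell)\}$.
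By \eqref{eq:k0} this equals $\ell$ for $n\ge k_0$, and by \eqref{eq:Jbounds} it is at most $\ell+c_2K$ otherwise.
For $n=0$ the left side vanishes.
As $N_1\le DK$, equations \eqref{eq:R}, \eqref{eq:upper} and \eqref{eq:rare} yield
\[
H(Z^{N_1}\mid\Cor_{N_1})\le D\ell+O(DK/x_1)+O(N_1\err)=D\ell+o(DK).
\]
Add the later labels one at a time, using the chain rule and \eqref{eq:decode}.
The expected number of later documents that have fewer than $k_0$ predecessors with the same label is at most $Dk_0\,\Prob(n_{N_1}<k_0)=O(D/x_1)$.
By \eqref{eq:beta}, the later labels thus add at most
\[
O(D/x_1)\log(1+D)+2Ne^{-cT}=o(DK).
\]
This proves the upper bound in \eqref{eq:labels}.

For the lower bound, note that the posterior is invariant under permutations of the $D$ labels.
A labelling that uses $r$ labels has an orbit of size $D!/(D-r)!\ge(D/e)^r$, and $\E r\ge D(1-e^{-N'/D})$.
So the entropy is at least $D\ell-D\ell e^{-N'/D}-D$.
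This is $D\ell-o(DK)$, because $N_1/D\to\infty$.

\paragraph{Comparison with a labelled corpus.}
The chain rule gives
\[
I_{N'}=D\,\E J(n_{N'}T)-H(Z^{N'}\mid\Cor_{N'})+N'H(Z_1\mid Y_1,P).
\]
By \eqref{eq:decode} and \eqref{eq:labels}, uniformly for $N/2\le N'\le2N$,
\[
I_{N'}=D\,\E J(n_{N'}T)-D\ell+o(DK).
\]
The increment of the first term is $\E[J((n+1)T)-J(nT)]$, where $n=n_{N'}$ has mean $\nu=N'/D\to\infty$.
On the event $|n/\nu-1|\le\nu^{-1/4}$, the difference is $(1+o(1))K/(2\nu)$ by \eqref{eq:gtail}.
The complementary event has probability at most $2e^{-\sqrt\nu/3}=o(1/\nu)$, and the difference is always at most $T=O(K)$.
So the increment is $(1+o(1))DK/(2N')$, uniformly in this range.
Summation gives \eqref{eq:window} with $d=DK\sim D(K-1)$, which completes the proof of Theorem~\ref{thm:tail}. \qed

\subsection{Fixed models}

\paragraph{Regular pieces.}
We use the following case of Theorem~1 of \citet{clarke1994}.
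Let $s\mapsto Q_s$ be a smooth embedding of a neighbourhood of a closed cube in $\mathbb R^d$ into the strictly positive laws on a finite set.
Let $s$ have a prior supported on the cube, with a density that is continuous and positive there.
Then the mutual information between $s$ and $N$ independent observations from $Q_s$ is $\frac d2\log N+\text{const}+o(1)$.

The map $P\mapsto Q_P$ is polynomial.
So the matrices with positive entries at which it has rank $d$ form an open set of full prior measure.
By the constant rank theorem, this set is covered by charts with coordinates $(s,s')$, $s\in\mathbb R^d$, in which $Q_P$ is an embedding of $s$ alone.

Fix $\tau>0$.
Choose finitely many disjoint open sets, each inside a chart, that cover all but $\tau/2$ of the prior mass.
Inside them choose finitely many disjoint closed cubes, in the chart coordinates, that cover all but $\tau$ of the mass.
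Let $U$ be the index of the cube containing $P$, with $U=0$ if there is none.
Then
\[
I_N=I(U;\Cor_N)+\sum_{j\ge0}\Prob(U=j)\,I(P;\Cor_N\mid U=j).
\]
The first term is bounded and non-decreasing in $N$, so it converges.
Given $U=j\ge1$, the coordinate $s$ has a continuous positive density on a cube, so the expansion above applies.

\paragraph{The remaining mass.}
Given $U=0$, the increment of the information is the Bayes risk of predicting a document.
It is at most the risk of the add-one estimator $\hat Q$ on the alphabet of all $K^T$ documents.
Use $\KL(Q\Vert\hat Q)\le\sum_yQ(y)^2/\hat Q(y)-1$ and $\E[1/(1+\mathrm{Bin}(N,q))]\le1/((N+1)q)$.
They bound this risk by $(K^T-1)/(N+1)$ for every $Q$.
Consequently, for $\theta\in(\frac12,2)$,
\[
\limsup_{N\to\infty}\Big|I_{\lfloor\theta N\rfloor}-I_N-\frac d2\log\theta\Big|\le\tau\Big(K^T+\frac d2\Big)\log2 .
\]
As $\tau$ is arbitrary, \eqref{eq:window} holds, and the first claim of Theorem~\ref{thm:fixed} follows.

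\paragraph{The value of the rank.}
We use the theorem of \citet{alexander1995} in its tangent-space form \citep[see][]{brambilla2008}.
Let $T\ge3$, and let $(K,T,D)$ be none of the four triples in Theorem~\ref{thm:fixed}.
Then, for general $\mathbf p_1,\dots,\mathbf p_D\in\mathbb C^K$, the linear map
\[
(\mathbf v_1,\dots,\mathbf v_D)\longmapsto\sum_z\mathbf p_z^{\,T-1}\mathbf v_z\in\mathrm{Sym}^T\mathbb C^K
\]
has rank $\min\{DK,\binom{K+T-1}T\}$.
Under our condition on $D$, it is therefore injective.
Injectivity is a Zariski-open condition, unchanged by rescaling each $\mathbf p_z$, so it holds for almost every $P$ under the prior.
Up to a constant factor, the differential of $P\mapsto Q_P$ is the restriction of this map to vectors $\mathbf v_z$ whose entries sum to zero.
Hence $d=D(K-1)$. \qed

\end{document}
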